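# How much information crosses the blanket of a chaotic system? A small-noise dimension law for minimal perception-action loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy principle requires internal and external states to be independent at steady state once the blanket states are known. This is exceptional in weakly coupled linear systems, and it has been asked whether strong coupling and chaos can restore it. We answer in the limit of small noise $\varepsilon$. Consider a smooth, confined system of $n$ states, with one sensory, one active, $n_x$ internal and $n_y$ external, that satisfies the classical rank conditions for controllability and observability. If its steady states have dimension $D$ on all scales above the noise, the conditional mutual information across the blanket is at least
$$\big(\min\{D-2,\ n_x,\ n_y,\ n-D\}-o(1)\big)\log(1/\varepsilon),$$
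with equality when $D\ge 2+\min\{n_x,n_y\}$. Without assuming that a dimension exists, we prove logarithmic divergence whenever the steady states concentrate on a volume-contracting attractor with a uniformly expanding direction and no fixed point. The dimension law extends to chains and circular loops with non-vanishing couplings and blankets of any size. The proof turns the perception-action structure into a curvature condition and applies the restricted projection estimate of Gan, Guo and Wang.

## 1. Introduction

The free energy principle (FEP) reads the internal states of an open system as beliefs about its surroundings [1, 2]. This reading depends on a Markov blanket. At steady state, the internal states $x$ and external states $y$ must be independent given the sensory and active states $b=(s,a)$.

Aguilera, Millidge, Tschantz and Buckley [3] tested this requirement on weakly coupled linear systems. They found that blankets are exceptional, and that averages conditioned on $b$ describe an agent poorly because they discard its history. They left open whether strong, nonlinear couplings change these conclusions. The evidence that they might was a pair of chaotic Lorenz oscillators whose Gaussian approximation has a blanket [4].

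Sparse coupling alone does not imply a blanket [5, 6], and algebraic conditions for one are known [7]. Simulations show violations in the Lorenz pair [8] and in reaction-diffusion patterns [9]. For Gaussian lattice models, the range of the violation has been related to dissipation [10]. To our knowledge, no theorem gives its size in a chaotic system.

Here we compute the conditional mutual information $I(x;y|b)$ to leading order as the noise amplitude $\varepsilon$ tends to zero. The couplings can have any strength and need not be generic. We ask that the steady states be confined and that the loop be *minimal*, meaning that no part of it is unaffected by the interface or invisible from it.

### How general is a Markov blanket in nonlinear systems?

**A dimension law.** Take a minimal system with one sensory and one active state, or a minimal chain or circular loop with any number $n_b$ of blanket states. Suppose its steady states have dimension $D$. Write $d_b\le n_b$ for the dimension of the blanket marginal, and $n_*=\min\{n_x,n_y\}$. Theorem 1 gives three regimes.

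| Dimension | $I(x;y\mid b)/\log(1/\varepsilon)$, up to $o(1)$ |
|---|---|
| $D\le n_b+n_*$ | $D-d_b$ |
| $n_b+n_*\le D\le n-n_*$ | $n_*$ |
| $n-n_*\le D\le n$ | $n-D$ |

The rise and fall recall Page's curve for random quantum states [11], although nothing here is chosen at random. In these systems the violation can stay bounded only if $D\le n_b$ or $D=n$.

**Chaos.** Theorem 2 does not assume that a dimension exists. For a minimal system with one sensory and one active state, the violation diverges on every volume-contracting attractor that carries the steady state, expands a direction uniformly and has no fixed point.

### How informative are the blanket states?

**Beliefs and averages.** In the first regime, the internal and blanket states together determine the environment down to the noise level, to leading order in entropy. The beliefs used by the FEP are functions of $b$ alone, and they lose $(D-d_b)\log(1/\varepsilon)$ bits of this information. When $D>n_b$, no function of $b$ follows the internal states to within the noise (Corollary 1).

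### Overview of the argument

At small noise, entropies become dimensions, an observation also used in causal inference [12]. The task is therefore to find the dimensions of the projections onto $(b,x)$ and $(y,b)$. Embedding theorems [13–15] treat almost every observable of a fixed system. They do not apply here, because the projections are prescribed and any change to the sensors of a closed loop changes its attractor.

We average over time instead of over observables, as Ledrappier and Lindenstrauss did for geodesic flows [16]. At steady state, the agent's view has the same law at every time. We show that these views, pulled back along a trajectory, contain the osculating spaces of a nondegenerate curve. Gan, Guo and Wang [17] proved that such families preserve dimension. We transfer their estimate to noisy nonlinear systems one range of scales at a time, in the manner of Hochman and Shmerkin [18].

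Section 2 lists the conditions and assumptions. Section 3 derives the theorems from three auxiliary results, which are proved in the appendices.

## 2. Summary of the setting

We consider the Langevin equation
$$dz_t=f(z_t)\,dt+\sqrt2\,\varepsilon\,dw_t,\qquad z=(y,s,a,x)\in\mathbb R^n,\tag{1}$$
with all four blocks non-empty. The field $f$ is smooth and generates a complete flow $\varphi_t$. A diagonal noise covariance reduces to (1) by rescaling coordinates.

**Condition 1 (interface).** $f_y$ and $f_s$ do not depend on $x$. Likewise, $f_a$ and $f_x$ do not depend on $y$.

**Condition 2 (confined steady state).** $f$ and $\nabla\!\cdot f$ grow at most polynomially. For small $\varepsilon$ there is a stationary density $p_\varepsilon$, each of whose moments is bounded uniformly in $\varepsilon$.

Both conditions hold throughout. The FEP further requires that $I_\varepsilon:=I(x;y|b)$ vanish under $p_\varepsilon$.

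### 2.1. The dimension of a steady state

Logarithms are in base 2, and $L=\lceil\log(1/\varepsilon)\rceil$. The symbols $O_p$ and $o_p$ denote bounds in probability. For a discrete variable $A$, the information $i(A)$ is minus the logarithm of the probability of its realised value. Thus $H(A)=\mathbb E\,i(A)$. Conditional information $i(A|B)$ is defined likewise, and $h$ denotes differential entropy.

Let $[v]_m$ be the dyadic cube of side $2^{-m}$ containing $v$. The *profile* of a block of coordinates $P$ is the random function
$$\xi\mapsto \frac1L\, i\big([z_P]_{\lfloor \xi L\rfloor}\big),\qquad \xi\in[0,1],\quad z\sim p_\varepsilon .$$

By Appendix A, every sequence $\varepsilon\to0$ has a subsequence along which $p_\varepsilon$ converges weakly to a $\varphi_t$-invariant measure $\mu$ and all profiles converge jointly in law. We call such a sequence *convergent*. The limit $\Phi_P$ is non-decreasing, $|P|$-Lipschitz and zero at the origin. We write $\Phi$ for the limit profile of the whole state. Its slope $\Phi'(\xi)$ is the local dimension at scale $\varepsilon^\xi$.

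Appendix A also gives
$$h(z_P)=H([z_P]_L)-|P|L+O(1),\qquad H([z_P]_L)/L\to\mathbb E\,\Phi_P(1).\tag{2}$$
Along a convergent sequence, therefore,
$$I_\varepsilon/L\to\mathbb E\big[\Phi_{bx}(1)+\Phi_{yb}(1)-\Phi_b(1)-\Phi(1)\big].\tag{3}$$

### 2.2. Assumptions on the loop and its attractor

Write $\alpha=(a,x)$ for the autonomous states, and define
$$B_0=\partial_sf_\alpha,\qquad B_{j+1}=(\partial_\alpha f_\alpha)B_j-f\!\cdot\!\nabla B_j,$$
$$C_0=\partial_yf_s,\qquad C_{j+1}=C_j(\partial_yf_y)+f\!\cdot\!\nabla C_j .$$
These are the controllability and observability matrices of the linearisation along a trajectory [19]. For linear systems they are Kalman's matrices. We say that a statement holds *on both sides* if it also holds with $(y,s)$ and $(x,a)$ exchanged.

**Assumption 1 (minimality).** The system has one of the following forms. The stated rank or non-vanishing conditions hold almost everywhere for each weak limit $\mu$.

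- **(a) Single channels.** $n_s=n_a=1$. On both sides, the $B_j$ span $\mathbb R^{n_\alpha}$ and the $C_j$ span $\mathbb R^{n_y}$.
- **(b) Circular loop.** The coordinates lie on a ring in the order $y,s,x,a$. Each $f_i$ depends only on $z_{i-1},z_i$, and $\partial f_i/\partial z_{i-1}\neq0$.
- **(c) Chain.** The coordinates lie on a line in the order $y,s,a,x$. Each $f_i$ depends only on $z_i$ and its neighbours, with non-zero derivative in each neighbour.

Case (a) allows arbitrary wiring inside the agent and inside the environment. The next two assumptions are alternatives, and we never use them together.

**Assumption 2 (dimension $D$).** Along every convergent sequence, $\Phi(\xi)=D\xi$ almost surely.

This holds if $z\sim p_\varepsilon$ can be coupled, within $O_p(\varepsilon)$, to a sample from a fixed measure whose local dimension is $D$ almost everywhere (Appendix A).

**Assumption 3 (uniform dissipative chaos).** There are a bounded open set $U$ and a map $F=\varphi_T$, $T>0$, with the following properties.

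- $F(\bar U)\subset U$, and $\mu(U)=1$ for each weak limit $\mu$.
- On $\bar U$ we have $f\ne0$ and $\det DF<1$.
- There is a continuous splitting $E_1\oplus E_2$ over $\bar U$, with $\dim E_1=u\ge1$, whose cones $\mathcal C(z)=\{v_1+v_2:|v_2|\le|v_1|\}$ are expanded. That is, $DF(z)$ maps each non-zero vector of $\mathcal C(z)$ into the interior of $\mathcal C(Fz)$ and more than doubles its length.

Every chaotic, volume-contracting hyperbolic attractor that carries the steady state satisfies Assumption 3.

## 3. Mathematical analysis under nonlinear dynamics

Let $\mathcal L$ be the Lie derivative along $f$. It acts on covector fields by $\mathcal L(g\,dz_i)=(f\cdot\nabla g)\,dz_i+g\,df_i$.

**Definition.** A block $P$ has *depth $k$ at $z$* if there are finitely many smooth covector fields $\omega_i$ near $z$ such that:

1. near $z$, each $\mathcal L^j\omega_i$ with $0\le j<k$ has no components outside $P$;
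2. the covectors $\mathcal L^j\omega_i(z)$, over all $i$ and all $j\ge0$, span $\mathbb R^n$.

Informally, $P$ holds $k$ successive time derivatives of readings that observe the whole system.

**Lemma 1** (Appendix B). *If the rows of the $C_j$ span $\mathbb R^{n_y}$ at $z$, and $[B_0,\dots,B_{\ell-1}]$ has full column rank there for some $\ell\ge1$, then $(b,x)$ has depth $\ell+1$ at $z$. Under Assumption 1, the blocks $(b,x)$ and $(y,b)$ have depths $n_b+n_x$ and $n_b+n_y$, $\mu$-almost everywhere.*

The main technical result is that a block of depth $k$ inherits every dimension up to $k$.

**Proposition 1** (Appendix C). *Fix a convergent sequence, and let $P$ have depth $k$ $\mu$-almost everywhere. Almost surely, for all $0<\xi<\xi'\le\min\{2\xi,1\}$ and $d\ge0$,*
$$\Phi(\beta)-\Phi(\xi)\ge d(\beta-\xi)\ \text{ for all }\beta\in[\xi,\xi']\quad\Longrightarrow\quad\Phi_P(\xi')-\Phi_P(\xi)\ge\min\{k,d\}(\xi'-\xi).$$
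*In particular, $\Phi_P'\ge\min\{k,\Phi'\}$ almost everywhere.*

### 3.1. Can a chaotic system have a Markov blanket?

Set
$$\kappa(d)=\min\{d-n_b,\ n_x,\ n_y,\ n-d\},\qquad d_b=H([b]_L)/L\le n_b+o(1).$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Along every convergent sequence, $\lim I_\varepsilon/L\ge\mathbb E\int_0^1\kappa(\Phi'(\xi))\,d\xi$.*

*(ii) If Assumption 2 also holds, then*
$$\frac{I_\varepsilon}{L}=\min\{D,\ n_b+n_x,\ n_b+n_y,\ n+n_b-D\}-d_b+o(1)\ \ge\ \kappa(D)-o(1).\tag{4}$$
*If in addition $D\ge n_b+\min\{n_x,n_y\}$, then $I_\varepsilon/L\to\kappa(D)$.*

*Proof.* Put
$$G(\xi)=\Phi_{bx}(\xi)+\Phi_{yb}(\xi)-\Phi(\xi)-n_b\xi.$$
Since $\Phi_b(1)\le n_b$, equation (3) gives $\lim I_\varepsilon/L\ge\mathbb E\,G(1)$. Expanding the two minima shows that
$$\min\{n_b+n_x,d\}+\min\{n_b+n_y,d\}-d-n_b=\kappa(d).\tag{5}$$
Lemma 1 and Proposition 1 then give $G'\ge\kappa(\Phi')$, which proves (i).

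For (ii), every block satisfies $\Phi_P(1)\le\min\{|P|,D\}$, because $[z]_L$ determines $[z_P]_L$. Proposition 1 gives the reverse inequality for $(b,x)$ and $(y,b)$. Hence, for these two blocks,
$$H([z_P]_L)/L\to\min\{|P|,D\},\tag{6}$$
and (4) follows from (2) and (5).

If $D\ge n_b+n_x$, then $H([b]_L)\ge H([b,x]_L)-H([x]_L)\ge n_bL-o(L)$, so $d_b\to n_b$. The case $D\ge n_b+n_y$ is symmetric. ∎

The proof uses only the properties (P1)–(P3) of Appendix A. Theorem 1 therefore also covers a noiseless system measured at resolution $\varepsilon$. In that case $p_\varepsilon$ is a compactly supported invariant measure $\mu$ blurred by Gaussian error of size $\varepsilon$. Assumption 2 is then automatic whenever $\mu$ has local dimension $D$ almost everywhere.

For uniformly chaotic systems, three bounds can replace Assumption 2.

**Lemma 2** (Appendix D). *Under Assumption 3 there is $c>0$ such that, along every convergent sequence, almost surely:*

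*(i) $\Phi'\ge u+1$ almost everywhere;*

*(ii) $\Phi(\xi)\ge(u+1+c)\xi$ for $\xi\le1/2$;*

*(iii) $\Phi(1)\le n-c$.*

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $u\ge n_b-1$. Then*
$$\liminf_{\varepsilon\to0}\frac{I_\varepsilon}{\log(1/\varepsilon)}>0 .$$
*For single channels, one expanding direction is enough.*

*Proof.* Take a convergent sequence that attains the lower limit. It suffices to show that $G(1)>0$ almost surely. By Lemma 2(i), $n_b\le\Phi'\le n$. Hence $G'\ge\kappa(\Phi')\ge0$, and we need only one interval on which $G$ increases.

Suppose first that $\Phi$ is convex. Parts (ii) and (iii) give $n_b<\Phi'(0+)<n$. So $\kappa(\Phi')>0$ near zero.

Otherwise, $\Phi$ fails to be convex on some interval $[\xi_0,\min\{2\xi_0,1\}]$ with $\xi_0>0$. This interval contains a subinterval $[\xi,\xi']$ in whose interior $\Phi$ lies strictly above its chord. The slope $d$ of the chord lies in $(n_b,n)$, since either extreme value would force $\Phi$ to be linear there. Proposition 1 and (5) give $G(\xi')-G(\xi)\ge\kappa(d)(\xi'-\xi)>0$. ∎

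The rising part of the law also holds with many channels and arbitrary wiring, under a stronger rank condition.

**Theorem 3.** *Let $n_s,n_a$ be arbitrary and $\ell\ge1$. Suppose that on both sides, almost everywhere for each weak limit, the rows of the $C_j$ span and $[B_0,\dots,B_{\ell-1}]$ has full column rank. If Assumption 2 holds with $D\le\ell+1$, then*
$$I_\varepsilon/L=D-d_b+o(1)\ge D-n_b-o(1).$$

*Proof.* Lemma 1 and Proposition 1 give $\Phi_{bx}(1)=\Phi_{yb}(1)=D$. Apply (2). ∎

### 3.2. Can averages over the blanket describe the agent?

The FEP describes an agent through functions of $b$. These include the most likely internal state, the belief that it parametrises, and the average flow $\langle f_x\rangle_b=\mathbb E[f_x|b]$. The dimension law measures what these functions miss.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $D>n_b$. Let $\vartheta=\min\{1,(D-n_b)/n_x\}$.*

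*(i) If $D\le n_b+n_x$, then $h(y|b,x)=-n_yL+o(L)$, the least value that the noise allows. Every belief $q(y|b)$ satisfies*
$$\mathbb E[-\log q(y|b)]\ge h(y|b,x)+(D-n_b-o(1))L .$$

*(ii) For any measurable functions $g_\varepsilon$,*
$$\mathbb E|x-g_\varepsilon(b)|^2\ge\varepsilon^{2(1-\vartheta)+o(1)}.$$
*If $x\mapsto f_x(b,x)$ is injective with $|\det\partial_xf_x|$ bounded away from zero, the same bound holds for $\mathbb E|f_x-\langle f_x\rangle_b|^2$.*

*Proof.* By (2),
$$h(y|b,x)=H([z]_L)-H([b,x]_L)-n_yL+O(1).$$
The difference of entropies is always non-negative. By (6) it is $o(L)$ when $D\le n_b+n_x$. Moreover $\mathbb E[-\log q]\ge h(y|b)=h(y|b,x)+I_\varepsilon$. This proves (i).

Similarly, $h(x|b)\ge-(1-\vartheta+o(1))n_xL$. A Gaussian maximises entropy at fixed second moment, so $\mathbb E|x-g_\varepsilon(b)|^2\ge c\,2^{2h(x|b)/n_x}$. For the flow, a change of variables gives $h(f_x|b)\ge h(x|b)-O(1)$. ∎

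## 4. Conclusion

For the minimal systems studied here, uniform dissipative chaos does not restore the Markov blanket at small noise. With single channels it makes the violation diverge. Where a dimension exists, the violation can stay bounded only if that dimension fits inside the blanket or fills the state space.

The two objections raised in [3] have a common cause in this regime. The internal states of a minimal agent record its sensory history. This record reveals dimensions of the environment that the present blanket state is too small to hold. It therefore both breaks the conditional independence and is lost on averaging over $x$ given $b$.

The results have limits. They concern noise that is small in all states, and they give no rate for the $o(1)$ terms. We have not proved Assumption 2 for a particular strange attractor with dynamical noise, although Theorems 1(i) and 2 do not need it. A vanishing coefficient in (4) does not imply an exact blanket. Blankets defined on paths [20] are a different notion and are unaffected.

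## Appendix A. Information at finite resolution

**Three properties.** The stationary process satisfies:

- **(P1)** $\mathbb E|z|^2=O(1)$.
- **(P2)** Each $z_t$ has law $p_\varepsilon$, and $\sup_{0\le t\le1}|z_t-\varphi_t(z_0)|=O_p(\varepsilon)$.
- **(P3)** $\mathbb E|\nabla\ln p_\varepsilon|^2=O(\varepsilon^{-2})$.

(P1) is part of Condition 2. (P2) follows from tightness and Gronwall's inequality on compact sets. It implies that weak limits are invariant.

For (P3) we use [21]: when $f\in L^2(p_\varepsilon)$, the field $\varepsilon^2\nabla\ln p_\varepsilon$ is the orthogonal projection of $f$ onto the closure of the gradients in $L^2(p_\varepsilon)$. Hence
$$\varepsilon^2\,\mathbb E|\nabla\ln p_\varepsilon|^2=\int f\cdot\nabla p_\varepsilon=-\mathbb E\,\nabla\!\cdot f=O(1).$$

A blurred invariant measure has the same three properties. Take $z_t=\varphi_t(v)+\varepsilon g$, with $v\sim\mu$ and $g$ an independent standard Gaussian.

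**Two elementary facts.**

- **(I1)** Suppose that, with probability $1-o(1)$, $A$ lies in a set of $N$ values determined by $B$. Then $i(A|B)\le\log N+O_p(1)$. Indeed, the values in that set with conditional probability below $2^{-v}/N$ have total mass at most $2^{-v}$.
- **(I2)** $i(A|B)\ge i(A|B,B')-O_p(1)$. This is Markov's inequality applied to $\mathbb E\,2^{i(A|B,B')-i(A|B)}\le1$.

Suppose that $v$ is tight, $m\le L$, and $v'=\varphi_t(v)+O_p(2^{-m})$ with $t\in[0,1]$. Applying (I1) in both directions gives
$$i([v']_m)=i([v]_m)+o_p(L).\tag{A.1}$$
The case $t=0$ proves the coupling criterion for Assumption 2.

**Convergence of profiles.** Profiles are monotone, and $H([z_P]_0)=O(1)$ by (P1). The increment of information from level $m$ to level $m'$ exceeds $|P|(m'-m)+v$ with probability at most $2^{-v}$. This gives subsequential convergence in law, in the uniform norm, to $|P|$-Lipschitz limits. It also gives uniform integrability, so the means converge.

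**Proof of the first part of (2).** Write $v=z_P$. The uniform density maximises entropy on a cube, so $h(v)\le H([v]_L)-|P|L$. Conversely, de Bruijn's identity and (P3) give $h(v)\ge h(v+\varepsilon g)-O(1)$, and
$$h(v+\varepsilon g)\ge h(\varepsilon g)+H([v]_L)-H([v]_L\,|\,v+\varepsilon g).$$
The last term is $O(1)$, because the lattice displacement between $[v]_L$ and $[v+\varepsilon g]_L$ has bounded second moment. ∎

## Appendix B. From rank conditions to nondegenerate curves

We use two observations.

**(W)** If smooth functions of $t$ have linearly independent Taylor series at $0$, their Wronskian is non-zero for small $t\ne0$. To see this, choose a basis with distinct orders of vanishing. The leading coefficient of the Wronskian is then a non-zero multiple of a Vandermonde determinant.

**(N)** A Borel set that each orbit visits only at isolated times is null for every invariant measure, by Fubini's theorem.

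**Proof of Lemma 1.** For a smooth row vector field $v$, put $v^+=f\cdot\nabla v+v\,\partial_\alpha f_\alpha$. Condition 1 and the definition of $B_j$ give
$$\mathcal L(v\,d\alpha)=v^+d\alpha+vB_0\,ds,\qquad v^+B_i=f\cdot\nabla(vB_i)+vB_{i+1}.\tag{B.1}$$
Let $M_j$ be the set of fields near $z$ with $vB_0=\dots=vB_{j-1}=0$, so that $M_0$ contains all fields. Take $\omega_i=v_i\,d\alpha$, where the $v_i$ form a local basis of $M_{\ell-1}$.

For $v\in M_j$ with $j\ge1$, equation (B.1) gives
$$\mathcal L(v\,d\alpha)=v^+d\alpha,\qquad v^+\in M_{j-1},\qquad v^+B_{j-1}=vB_j.$$
So $\mathcal L^j\omega_i$ involves only $d\alpha$ for $j<\ell$, and only $d\alpha,ds$ for $j=\ell$. This is the first requirement for depth $\ell+1$.

For the second, let $\mathcal M$ be the module over smooth functions generated by all the $\mathcal L^j\omega_i$. It is closed under $\mathcal L$. For $j<\ell$, the rank condition makes $v\mapsto vB_j$ surjective on $M_j$. Hence $M_{j-1}=M_j+M_j^+$ for $1\le j<\ell$, and by descent $\mathcal M$ contains every $v\,d\alpha$.

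Equation (B.1) then puts each component of $ds$ in $\mathcal M$. Modulo $d\alpha$ and $ds$, we have $\mathcal L\,ds=C_0\,dy$ and $\mathcal L(C_j\,dy)=C_{j+1}\,dy$. So $\mathcal M$ spans $\mathbb R^n$ at $z$.

It remains to treat the three cases of Assumption 1.

(a) Let $X(t)$ solve $\dot X=(\partial_\alpha f_\alpha)X$, $X(0)=\mathrm{Id}$, along an orbit. Then $B_j=(-1)^jX\,\partial_t^j(X^{-1}B_0)$. By (W) and (N), the spanning condition makes $B_0,\dots,B_{n_\alpha-1}$ independent $\mu$-almost everywhere. The depth is therefore $n_\alpha+1=n_b+n_x$. The other side is symmetric.

(b) Both blocks are arcs of the ring. Take $\omega=dz_i$, where $i$ is the last node of the arc. For $j<n$, $\mathcal L^j\omega$ involves only $dz_i,\dots,dz_{i-j}$, and its last coefficient is non-zero.

(c) Argue as in (b), starting from either end of the chain. ∎

A smooth curve $\gamma$ in $\mathbb R^n$ is *nondegenerate* if $\gamma,\gamma',\dots,\gamma^{(n-1)}$ are everywhere independent. Fix $P$ and $k$. Let $R$ be the open set of points near which there is a smooth family of nondegenerate curves $\gamma_z(t)$, defined for small $|t|$, with
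$$\gamma_z^{(j)}(t)\in D\varphi_t(z)^{\top}\mathbb R^P\qquad(0\le j<k).\tag{B.2}$$

**Lemma 3.** *If $\mu$ is invariant and $P$ has depth $k$ $\mu$-almost everywhere, then $\mu(R)=1$.*

*Proof.* Let $P$ have depth $k$ at $z_*$. For $z$ near $z_*$ put $u_i(z,t)=D\varphi_t(z)^\top\omega_i(\varphi_tz)$. Then
$$\partial_t^ju_i=D\varphi_t(z)^\top(\mathcal L^j\omega_i)(\varphi_tz).$$
So every curve $\gamma_z(t)=\sum_it^{N_i}u_i(z,t)$ satisfies (B.2).

As $w$ ranges over $\mathbb R^n$, the order of vanishing of $u_i(z_*,t)\cdot w$ at $t=0$ takes at most $n$ finite values. Choose $N_1=0$, and choose $N_{i+1}-N_i$ larger than all these values.

For $w\ne0$, the second requirement for depth provides a first index $i$ whose order is finite. No other term can cancel its contribution, so $\gamma_{z_*}\cdot w$ vanishes to finite order. By (W), $\gamma_{z_*}$ is nondegenerate near every small $t_1\ne0$.

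The family $t\mapsto D\varphi_{t_1}(z)^{-\top}\gamma_z(t_1+t)$, based at $\varphi_{t_1}z$, now shows that $\varphi_{t_1}z_*\in R$. Apply (N) to the set of points of depth $k$ outside $R$. ∎

## Appendix C. Restricted projections of a steady state

### C.1. The projection estimate

We use the following result of Gan, Guo and Wang [17, Theorem 2.1]. Their curve is a primitive of ours. They write the proof for the moment curve and note that it carries over to every nondegenerate curve, which is the generality of their main theorem.

> Let $\gamma$ be nondegenerate on a compact interval, let $0<d<k\le n$, and let $\lambda>0$. For each $t$ in a $\delta$-net, tile $\mathbb R^n$ by boxes with $k$ sides of length $\delta$ parallel to $\operatorname{span}\{\gamma(t),\dots,\gamma^{(k-1)}(t)\}$ and the other sides of length 1. Let $\mathbb W$ be a set of these boxes. Let $\nu$ be a finite measure on the unit ball with $\nu(B(w,r))\le Ar^d$ for all $w,r$. If each point of its support lies in at least $\delta^{\lambda-1}$ boxes of $\mathbb W$, then
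> $$|\mathbb W|\ge c\,\nu(\mathbb R^n)A^{-1}\delta^{-1-d+10^{10n}\sqrt\lambda},$$
> where $c>0$ does not depend on $\delta$, $\nu$ or $\mathbb W$.

We need a version that is uniform in the curve. Write $\pi_tw=(\gamma^{(j)}(t)\cdot w)_{j<k}$.

**Lemma 4.** *For each $\eta>0$ there is $\zeta=\zeta(n,\eta)>0$ with the following property. Let $0<d<k$, and let $\mathcal G$ be a $C^\infty$-compact family of nondegenerate curves on $[0,\tau]$. Let $\nu$ have mass at most 1 on $B(0,1/2)$, with $\nu(B(w,r))\le\delta^{-2\zeta}r^d$ for $r\ge\delta$. Let $S_t\subset\mathbb R^k$ be a measurable family of unions of at most $\delta^{-d+\eta/2}$ cubes of side $\delta$. Then*
$$\int_0^\tau\nu(\pi_t^{-1}S_t)\,dt\to0\quad\text{as }\delta\to0,$$
*uniformly in $\gamma\in\mathcal G$, $\nu$ and $(S_t)$.*

*Proof.* Choose $\zeta$ with $4\zeta+10^{10n}\sqrt{3\zeta}<\eta/2$. We first show that, for a fixed curve and all small $\delta$,
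$$\big|\{t:\nu(\pi_t^{-1}S_t)\ge\delta^\zeta\}\big|\le\delta^\zeta.\tag{C.1}$$

If this fails, at least $c\delta^{\zeta-1}$ net points lie within $2\delta$ of such a time $t$. Mollify $\nu$ at scale $\delta$, so that the ball condition holds for all $r$, up to a constant. For each of these net points, cover the $\delta$-neighbourhood of $\pi_t^{-1}S_t\cap B(0,1/2)$ by $O(\delta^{-d+\eta/2})$ boxes.

The number of boxes containing a point is $O(\delta^{-1})$, and its integral against $\nu$ is at least $c\delta^{2\zeta-1}$. So it exceeds $\delta^{3\zeta-1}$ on a compact set of mass at least $c\delta^{2\zeta}$. Apply the cited estimate to the restriction of $\nu$ to this set:
$$\delta^{-1-d+\eta/2}\ge c\,\delta^{-1-d+4\zeta+10^{10n}\sqrt{3\zeta}}.$$
This is false for small $\delta$, which proves (C.1).

Now suppose the lemma fails along $\delta_j\to0$, with curves $\gamma_j\to\gamma_\infty$. The integrands then exceed a positive constant on sets $T_j$ whose measures are bounded below. Pass to a subsequence along which $1_{T_j}$ converges weakly to some $g\neq0$.

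Choose closed intervals $J_1,J_2,\dots$ with pairwise disjoint neighbourhoods and $\int_{J_i}g>0$. Let $\chi_i$ be cutoffs supported in these neighbourhoods and equal to 1 on $J_i$. Choose $j_i\to\infty$ so fast that
$$|T_{j_i}\cap J_i|>\delta_{j_i}^\zeta,\qquad\|\chi_i(\gamma_{j_i}-\gamma_\infty)\|_{C^{n+i}}\le c\,2^{-i}.$$
For small $c$, the curve $\gamma_\infty+\sum_i\chi_i(\gamma_{j_i}-\gamma_\infty)$ is smooth and nondegenerate. It equals $\gamma_{j_i}$ on $J_i$, so it violates (C.1) at arbitrarily small scales. ∎

### C.2. Proof of Proposition 1

Fix rational numbers $0<\xi<\xi'\le\min\{2\xi,1\}$, $0<d<k$ and $\eta>0$. Let $\Delta=\xi'-\xi$, and take $\zeta$ from Lemma 4. Consider the open set $\mathcal E$ of pairs of profiles satisfying
$$\inf_{\beta\in[\xi,\xi']}\big[\Phi(\beta)-\Phi(\xi)-d(\beta-\xi)\big]>-\zeta\Delta,\tag{C.2}$$
$$\Phi_P(\xi')-\Phi_P(\xi)<(d-2\eta)\Delta.\tag{C.3}$$
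By continuity, any violation of the proposition lies in one of these countably many sets. We show that each has probability zero.

**Averaging over time.** By Lemma 3, there is a compact $\mathcal K\subset R$ whose interior has $\mu$-measure as close to 1 as we wish. A finite cover provides $\tau\in(0,1]$ and a compact family $\mathcal G$ containing a curve (B.2) for every base point near $\mathcal K$.

Let $t$ be uniform on $[0,\tau]$ and independent of the process, and put $Y=(z_t)_P$. All information terms are computed at fixed $t$. By (P2) and (A.1), the profiles of $z_0$ and $Y$ converge jointly in law to $(\Phi,\Phi_P)$. Since $\mathcal E$ is open, it suffices to show that the probability that this pair lies in $\mathcal E$ and $z_0\in\mathcal K$ tends to zero.

Put $m=\lfloor\xi L\rfloor$, $m'=\lfloor\xi'L\rfloor$ and $\delta=2^{m-m'}$. Let $Q=[z_0]_m$ have centre $z_Q$, and set $W=2^m(z_0-z_Q)/\sqrt n$.

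**The state is spread out.** Let $\nu_Q$ be the conditional law of $W$ given $Q$, restricted to the event (C.2). For $m\le l\le m'$, a subcube of level $l$ that meets this event has conditional mass $O(\delta^{-\zeta}2^{-d(l-m)})$. So $\nu_Q$ satisfies the ball condition of Lemma 4.

**Its image is concentrated.** By (P2) and (I1), $i([Y]_m|Q)=o_p(L)$. The chain rule and (I2) then give
$$i([Y]_{m'}|Q)\le i([Y]_{m'}\,|\,[Y]_m)+o_p(L).$$
On the event (C.3), up to probability $o(1)$, the cube $[Y]_{m'}$ therefore has conditional probability at least $\delta^{d-\eta}$ given $Q$. For each $Q$ and $t$ there are at most $\delta^{-d+\eta}$ such cubes.

**Linearisation.** For $Q$ meeting $\mathcal K$, define $\pi_t$ using the curve based at $z_Q$. Since $m'\le2m+1$ and $m'\le L$, Taylor's formula and (P2) give
$$z_t-\varphi_t(z_Q)=D\varphi_t(z_Q)(z_0-z_Q)+O_p(2^{-m'}).$$
By (B.2), there is a uniformly bounded matrix $\Xi$, depending only on $Q$ and $t$, with
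$$\pi_tW=2^m\,\Xi\,\big(Y-\varphi_t(z_Q)_P\big)+O_p(\delta).$$
The error is at most $L\delta$ with probability $1-o(1)$. So on (C.3), up to probability $o(1)$, $\pi_tW$ lies in a set $S_{Q,t}$ made of $O(L^k\delta^{-d+\eta})\le\delta^{-d+\eta/2}$ cubes of side $\delta$.

The probability in question is thus at most
$$o(1)+\sum_{Q\cap\mathcal K\ne\emptyset}\mathbb P(Q)\,\frac1\tau\int_0^\tau\nu_Q(\pi_t^{-1}S_{Q,t})\,dt,$$
which tends to zero by Lemma 4.

For the last claim of the proposition, take a point $\xi$ where both profiles are differentiable. If $0\le d<\Phi'(\xi)$, the hypothesis holds for all $\xi'$ close to $\xi$. Let $\xi'\downarrow\xi$ and then $d\uparrow\Phi'(\xi)$. ∎

## Appendix D. The profile of a uniformly chaotic attractor

We prove Lemma 2 by pushing discs forward, following Pesin and Sinai [22]. Let $K\ge2$ bound the derivatives of $F$ and $F^{-1}$ near $\bar U$, and set $c_0=1/(4\log K)$. We begin with three facts.

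- By invariance, $\mu(F(U))=1$. So $z\in F(U)$ with probability $1-o(1)$.
- The vectors $DF^jf=f\circ F^j$ stay bounded, so $f(z)\notin\mathcal C(z)$. By compactness, $f$ is uniformly transverse to the cones.
- Given the noise, each period $T$ of (1) is a diffeomorphism near $\bar U$. With probability $1-o(1)$, any $O(L)$ consecutive such maps are within $\varepsilon^{3/4}$ of $F$ in $C^2$. They then inherit the trapping and cone properties. Over $j\le c_0L$ periods, noisy and noiseless orbits separate by $O(K^j\varepsilon^{3/4})=O(\sqrt\varepsilon)$.

**Part (i).** Run the stationary process for $3L$ periods. By (P3), $\|\nabla p_\varepsilon\|_1=O(1/\varepsilon)$. After changing the initial point on an event of probability $O(\varepsilon)$, we may take it to be uniform in its cube of level $2L$.

Slice this cube by planes parallel to $E_1$ at its centre. Condition on the slice and on the noise. The image of the slice is a $u$-dimensional manifold tangent to the cones. Lengths have grown by a factor of at least $2^{3L}$. So with probability $1-o(1)$, the final point $v$ is at intrinsic distance at least 1 from the boundary.

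Put $r=1/L$. Divide the manifold into the Voronoi cells of a maximal $r$-separated set in its intrinsic metric, and condition also on the cell of $v$. This cell has volume comparable to $r^u$. It lies in a graph over $E_1$ whose chords are within an angle $o(1)$ of the cone.

The density of $v$ on the cell is constant up to a bounded factor. Indeed, backward orbits of two points in the cell stay $O(r)$-close. Their tangent planes start equal and stay $O(r)$-close, because strict cone invariance contracts planes in the cones exponentially. The logarithms of the two Jacobians therefore differ by $O(rL)=O(1)$.

Set $v'=\varphi_\theta(v)$, with $\theta$ independent and uniform on $[0,r]$. By transversality, $(\theta,v)\mapsto v'$ is uniformly bi-Lipschitz. Write $\mathcal D$ for the data on which we have conditioned. Given $\mathcal D$, the law of $v'$ meets $O(2^{(u+1)m})$ cubes of level $m$, and gives each mass $O((L2^{-m})^{u+1})$. Hence
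$$i([v']_m|\mathcal D)=(u+1)m+o_p(L)\qquad(m\le L).$$
By (I2),
$$i([v']_{m'}\,|\,[v']_m)\ge(u+1)(m'-m)-o_p(L).$$
The point $v'$ is within $O_p(\varepsilon)$ of a sample from $p_\varepsilon$, so (A.1) gives (i).

**Part (ii).** Let $m=\lfloor\xi L\rfloor$ with $0<\xi\le1/2$, and let $j=\lfloor c_0m\rfloor$. The point $v''=F^j(v')$ is within $O_p(2^{-m})$ of a sample from $p_\varepsilon$.

Suppose that, given $\mathcal D$, the pairs $(\theta_1,v_1)$ and $(\theta_2,v_2)$ yield points $v''$ in the same cube of level $m$. Then $|v_1-v_2|=O(K^j2^{-m})$. So the first $j$ iterates of $v_1$ and $v_2$ stay within $O(2^{-m/2})$ of each other.

Short chords close to a cone are mapped into the next cone and doubled in length. Since $F$ commutes with the flow, transversality gives
$$|\theta_1-\theta_2|+2^j|v_1-v_2|=O(2^{-m}).$$
Thus $i([v'']_m|\mathcal D)\ge(u+1)m+uj-o_p(L)$. By (I2) and (A.1), $\Phi(\xi)\ge(u+1+uc_0)\xi$.

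**Part (iii).** Let $j=\lfloor c_0L\rfloor$. For $z_0\in F(U)$, the set $F^j(U)$ contains a ball about $F^j(z_0)$ of radius $cK^{-j}\ge c'\varepsilon^{1/4}$. With probability $1-o(1)$ it therefore contains the whole cube $[z_{jT}]_L$.

By volume contraction, $F^j(U)$ has volume $O(2^{-c_1L})$ for some $c_1>0$. So it contains $O(2^{(n-c_1)L})$ cubes of level $L$, and (I1) gives $\Phi(1)\le n-c_1$. ∎

## Appendix E. Are coupled Lorenz oscillators minimal? An example

The system of [4], in the form given in [8], is
$$\dot a=\sigma\big(x_1-\chi s-(1-\chi)a\big),\qquad\dot x_1=\rho a-x_1-ax_2,\qquad\dot x_2=ax_1-\tfrac83x_2,$$
together with the same equations after exchanging $(a,x)$ and $(s,y)$. Take $\sigma,\rho>0$ and $\chi\ne0$. Direct calculation gives
$$\det[B_0,B_1,B_2]=-\tfrac23(\sigma\chi)^3\,x_1(5x_2-\rho),\qquad\det\begin{bmatrix}C_0\\C_1\end{bmatrix}=-\sigma^2s .$$

Suppose an invariant probability measure charges the zero set of one of these factors. By analyticity, (N) and Poincaré recurrence, it charges recurrent orbits contained in that set. There are three cases.

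- If $s\equiv0$, then $y$ decays, so $y=0$ by recurrence. This forces $a=0$ and then $x=0$.
- If $x_1\equiv0$, then $x_2$ decays, so $x_2=0$ and $a=0$. This is the previous case on the other side.
- If $x_2\equiv\rho/5$, then $ax_1$ is a non-zero constant. So $x_1$ obeys a scalar autonomous equation and is constant by recurrence. Then $a$, $s$, $y_1$ and $y_2$ are constant in turn.

Assumption 1(a) therefore holds whenever the limit measures give no mass to fixed points. In particular, let $\mu$ be a compactly supported invariant measure of this kind, with local dimension $D$ almost everywhere. At measurement resolution $\varepsilon$, Theorem 1 gives
$$I(x;y|b)\ge\big(\min\{D-2,\ 2,\ 6-D\}-o(1)\big)\log(1/\varepsilon).$$
This diverges at every non-zero coupling strength whenever $2<D<6$.
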